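# Ziv–Merhav Parsing with Bounded Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the modified Ziv–Merhav parsing measures when no position of the reference string may be copied more than $K$ times. For a hidden-Markov reference and any ergodic parsed source, it measures the Kullback–Leibler divergence rate when $K$ diverges more slowly than a critical power of the sample length. Above that power, it measures the cross entropy rate. We also obtain the second-order term under a positivity assumption, a version for individual sequences, and a deterministic comparison of greedy and optimal parsings.

## 1. Introduction

Ziv and Merhav [1] compare two strings by assembling one from pieces of the other. For Markov sources, they showed that the number of pieces estimates the cross entropy rate. Barnfield, Grondin, Pozzoli and Raquépas extended this to larger classes [2] and, after modifying the parsing, to pairs of hidden-Markov processes [3, 4]. To obtain the Kullback–Leibler (KL) divergence rate, one then subtracts a separate estimate of the entropy rate. In all of these works, a piece may be used any number of times. We ask what happens when the pieces are rationed, and find that their number then measures the KL divergence rate itself.

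The alphabet $\mathcal A$ is finite. For a sequence $\mathbf x\in\mathcal A^{\mathbb N}$ and an interval $J=\{i,\dots,j\}$, we write $x_J=x_i^j$. The length of a string $a$ is $|a|$, and $n_x(a)$ is its number of occurrences in $x_1^N$. The processes $\mathbf X$ and $\mathbf Y$ are stationary, with laws $\mathbb P_X$ and $\mathbb P_Y$, and $\mathbb P[a]$ is the probability of beginning with $a$.

### 1.1 Entropies

For stationary laws $\mu$ and $\mathbb P$, the cross entropy rate is
$$h^{\mathrm c}(\mu|\mathbb P)=\lim_{n\to\infty}-\frac1n\sum_{a\in\mathcal A^n}\mu[a]\ln\mathbb P[a].$$
This limit exists in $[0,\infty]$ in all the cases where we use it. The entropy rate is $h(\mu)=h^{\mathrm c}(\mu|\mu)$, and the KL divergence rate is $d(\mu|\mathbb P)=h^{\mathrm c}(\mu|\mathbb P)-h(\mu)$. We abbreviate
$$h=h(\mathbb P_Y),\qquad h^{\mathrm c}=h^{\mathrm c}(\mathbb P_Y|\mathbb P_X),\qquad d=h^{\mathrm c}-h.$$

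The estimator of $d$ in [1] is a difference of two terms and can be negative [5]. Other estimators are built from block sorting, context trees or pair substitutions [6, 7]. Our aim is to exhibit $d$ through the length of a single parsing.

### 1.2 Parsing with bounded reuse

For a nonempty word $\overline w$, let $\underline w$ denote $\overline w$ without its last letter.

**Definition 1.** A *$K$-parsing* of $y_1^N$ with respect to $x_1^N$ is a factorization $y_1^N=\overline w_1\cdots\overline w_c$ into nonempty words, together with possibly empty intervals $J_i\subseteq\{1,\dots,N\}$, such that $x_{J_i}=\underline w_i$ and each position belongs to $J_i$ for at most $K$ indices $i$. The least possible $c$ is denoted by $c^*_{N,K}$.

The *greedy* $K$-parsing is built from left to right. A position is *spent* once it belongs to $K$ of the intervals chosen so far. A string is *available* if it has an occurrence in $x_1^N$ containing no spent position. The next word $\overline w_i$ is the shortest unavailable prefix of what remains of $y_1^N$, or the whole remainder if there is none. The interval $J_i$ is any occurrence of $\underline w_i$ containing no spent position. With $c_{N,K}$ the resulting number of words, the estimator is
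$$D_{N,K}:=\frac{c_{N,K}}N\ln\frac{KN}{c_{N,K}}.$$

All our statements hold simultaneously for all ways of choosing the $J_i$.

**Algorithm 1.** Computation of $c=c_{N,K}$.

```
c ← 1;  i ← 1;  give each position of x a counter equal to 0
for j = 1, ..., N−1:
    if y[i..j] has no occurrence in x on which all counters are < K:
        choose such an occurrence of y[i..j−1] and add 1 to its counters
        c ← c+1;  i ← j+1
```

The two extreme values of $K$ are familiar. For $K=N$, the constraint is void and we recover the modified Ziv–Merhav parsing of [3, 4], whose length also underlies the string distance of Ehrenfeucht and Haussler [8]. For $K=1$ and strings with equal letter counts, $c^*_{N,1}$ is within a factor $2$ of the size of a minimum common string partition. That problem is APX-hard [9], its usual greedy algorithm can be off by a power of $N$ [10], and it can be approximated within a factor $O(\ln N)$ [11]. We know of no earlier study of intermediate values of $K$.

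### 1.3 Hidden-Markov processes

By a hidden-Markov process (HMP), we mean the output of a memoryless channel whose input is a stationary, irreducible Markov chain with finitely many states. We call an HMP *positive* if the hidden transition matrix has positive entries and every letter of $\mathcal A$ has positive probability.

### 1.4 Main results

**Theorem 2.** *Let $\mathbf X$ be an HMP, or more generally a process satisfying the decoupling inequalities (1)–(2) below. Let $\mathbf Y$ be ergodic and independent of $\mathbf X$. Almost surely, for every sequence $K_N\le N$ with $K_N\to\infty$ and $\ln K_N/\ln N\to\alpha$,*
$$\lim_{N\to\infty}D_{N,K_N}=\max\{d,\ \alpha h^{\mathrm c}\},$$
*the right-hand side being infinite if $h^{\mathrm c}$ is. The same holds with $c^*_{N,K}$ in place of $c_{N,K}$. Independence is not needed if $\alpha h^{\mathrm c}\le d$.*

Thus every divergent sequence $K_N=N^{o(1)}$ gives a nonnegative, strongly consistent estimator of $d$, however the two samples are coupled. The choice $K_N=N$ gives back the theorem of [4].

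The transition at $\alpha=d/h^{\mathrm c}$ has a simple heuristic explanation. A $\mathbf Y$-typical string of length $\ell$ appears in $X_1^N$ if $\ell<\ln N/h^{\mathrm c}$. Together, such strings occupy a fraction of about $e^{-\ell d}$ of $X_1^N$, so $K$ copies of them can cover $Y_1^N$ only if $\ell<\ln K/d$. The theorem says that the greedy parsing reaches the smaller of these two lengths.

Below the transition, the mean word length can be located up to a bounded error.

**Theorem 3.** *Let $\mathbf X$ and $\mathbf Y$ be positive HMPs with distinct laws, not necessarily independent, and let $0<\alpha<d/h^{\mathrm c}$. There is a constant $C$ such that, almost surely, for all large $N$ and all $K$ with $C\le K\le N^\alpha$,*
$$\Big|\frac{dN}{c_{N,K}}-\ln K-\ln\ln K\Big|\le C\qquad\text{and}\qquad|D_{N,K}-d|\le\frac C{\ln K}.$$
*The same holds with $c^*_{N,K}$ in place of $c_{N,K}$.*

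If $N\to\infty$ first, no randomness is needed. Let $\mathcal M(\mathbf y)$ be the set of stationary laws $\mu$ such that, along some subsequence, $n_y(a)/N\to\mu[a]$ for all $a$. The sequence $\mathbf y$ is *generic* for $\mu$ if $\mathcal M(\mathbf y)=\{\mu\}$.

**Theorem 4.** *Let $\mathbf x$ be generic for $\mathbb P_X$, and let $\mathbf y$ be any sequence.*

*(i) If $\mathbb P_X$ satisfies (1), then*
$$\lim_{K\to\infty}\limsup_{N\to\infty}D_{N,K}=\sup_{\mu\in\mathcal M(\mathbf y)}d(\mu|\mathbb P_X).$$

*(ii) If $\mathbb P_X$ is any ergodic law and $K\ge4$ is fixed, then $c_{N,K}=o(N)$ if and only if $\mathbf y$ is generic for $\mathbb P_X$.*

Finally, on every input, the greedy parsing competes with an optimal parsing that is allowed less reuse. This type of comparison goes back to Sleator and Tarjan [12].

**Theorem 5.** *For all strings $x_1^N,y_1^N$ and all $K>3K'$,*
$$c_{N,K}\le\frac{K}{K-3K'}\,c^*_{N,K'}.$$
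*In particular, $c_{N,4}\le4c^*_{N,1}$.*

Section 2 collects the tools and proves Theorem 5. The other theorems are proved in Section 3, and Section 4 works out an example.

## 2. Decoupling and packing properties

A sequence of events holds *with high probability* if the probabilities of the complements are summable in $N$. By the Borel–Cantelli lemma, such events almost surely hold for all large $N$. Auxiliary parameters are tacitly taken in countable sets.

### 2.1 Decoupling inequalities and the information in a word

The law $\mathbb P$ of an HMP admits constants $k,\tau\in\mathbb N$ such that, for all strings $a$ and $b$,
$$\mathbb P[ab]\le e^k\,\mathbb P[a]\,\mathbb P[b],\tag{1}$$
$$\mathbb P[a\xi b]\ge e^{-k}\,\mathbb P[a]\,\mathbb P[b]\quad\text{for some }\xi\text{ with }|\xi|\le\tau.\tag{2}$$
See [13] and [4, §2.1].

Suppose that $\mathbb P$ satisfies (1). By Fekete's lemma, $h^{\mathrm c}(\mu|\mathbb P)$ exists for every stationary $\mu$. If $\mathbf Y$ is ergodic, Kingman's theorem gives
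$$-\tfrac1n\ln\mathbb P[Y_1^n]\to s:=h^{\mathrm c}(\mathbb P_Y|\mathbb P)\quad\text{almost surely.}\tag{3}$$
Given $0<\beta<s$ and an integer $m$, call an index $j$ *regular* if $-\ln\mathbb P[Y_j^{j+n-1}]\ge\beta n$ for all $n\ge m$. By (3) and Birkhoff's theorem, for each $\epsilon>0$ we can choose $m$ so that, almost surely for large $N$,
$$\#\{j\le N: j\text{ is not regular}\}\le\epsilon N.\tag{4}$$

The next lemma is a cross-entropic relative of a theorem of Grondin [14], who treats $\mathbb P=\mathbb P_Y$ without decoupling.

**Lemma 6.** *Suppose that $\mathbb P$ satisfies (1), $\mathbf Y$ is ergodic and $s<\infty$. Almost surely, every sequence of factorizations $Y_1^N=w_1\cdots w_c$ with $c=o(N)$ satisfies*
$$\sum_i\big|-\ln\mathbb P[w_i]-s|w_i|\big|=o(N).$$

*Proof.* By (1) and (3), the sum without absolute values is at most $-\ln\mathbb P[Y_1^N]+kc-sN=o(N)$. It remains to bound the negative parts, which vanish if $s=0$. Let $0<\beta<s$. If $w_i$ covers $b_i$ irregular indices, deleting its letters before the first regular index shows that
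$$-\ln\mathbb P[w_i]\ge\beta(|w_i|-b_i-m).$$
By (4), the negative parts sum to at most $(s-\beta)N+\beta(\epsilon N+mc)$. Since $\beta$ and $\epsilon$ are arbitrary, the claim follows. ∎

### 2.2 Occurrence estimate

For $\epsilon\in(0,1)$, define the set of *frequent* strings
$$\mathcal F_N=\{a:\ 1\le|a|\le\lceil\ln^2N\rceil,\ \mathbb P_X[a]\ge N^{-1+\epsilon}\}.$$
It has at most $N^{1-\epsilon}\lceil\ln^2N\rceil$ elements. The following is a counting version of the waiting-time argument of [15, 16].

**Lemma 7.** *If $\mathbb P_X$ satisfies (2), then, with high probability,*
$$n_X(a)\ge\frac{N\,\mathbb P_X[a]}{4e^k(|a|+\tau)}\quad\text{for all }a\in\mathcal F_N.$$

*Proof.* Take $q=\lfloor N/(|a|+\tau)\rfloor$ consecutive blocks of length $|a|+\tau$ in $X_1^N$ and reveal them from right to left. By (2), whatever string follows a block, the block contains $a$ with conditional probability at least $e^{-k}\mathbb P_X[a]$. So $n_X(a)$ stochastically dominates a binomial variable with parameters $q$ and $e^{-k}\mathbb P_X[a]$. For large $N$, its mean is at least $N^{\epsilon/2}$ and at least twice the claimed bound. Chernoff's bound gives a failure probability of at most $\exp(-N^{\epsilon/2}/8)$ for each $a$, and a union bound concludes. ∎

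### 2.3 Packing numbers

For a set $F$ of nonempty strings, let $\nu_F(z)$ be the largest number of pairwise disjoint occurrences of elements of $F$ in the string $z$.

Scan $z$, and mark a position whenever it ends an occurrence lying entirely after the previous mark. The marks end disjoint occurrences, and every occurrence contains a mark. Hence $\nu_F(z)$ is also the least size of a *hitting set*, that is, a set of positions meeting all occurrences. This is the classical duality for intervals. Hitting sets were applied to common string partitions in [17].

Clearly $0\le\nu_F(ab)-\nu_F(a)-\nu_F(b)\le1$, so the limit
$$\nu_F(\mu):=\lim_{n\to\infty}\frac1n\sum_{a\in\mathcal A^n}\mu[a]\,\nu_F(a)$$
exists for stationary $\mu$. Cutting $z_1^N$ into blocks of length $n$ and averaging over the $n$ offsets gives
$$\Big|\nu_F(z_1^N)-\frac1n\sum_{a\in\mathcal A^n}n_z(a)\,\nu_F(a)\Big|\le\frac Nn+2n.$$
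Therefore $\nu_F(z_1^N)/N\to\nu_F(\mu)$ along any subsequence on which the frequencies of $\mathbf z$ converge to $\mu$.

**Lemma 8.** *Write $V=\nu_F(y_1^{N-1})$.*

*(i) For every $F$ and $K$, we have $V\le K\nu_F(x_1^N)+c^*_{N,K}-1$.*

*(ii) If $F$ consists of words $\overline w_i$, $i<c_{N,K}$, of the greedy $K$-parsing, then*
$$K\nu_F(x_1^N)\le V+2c_{N,K}.$$

*(iii) If, in addition, these words have length at most $L$, then $\sum_{a\in F}n_x(a)\le L^2N/K$.*

*Proof.* (i) Take an optimal $K$-parsing and a smallest hitting set in $x_1^N$. In $y_1^{N-1}$, mark the last letters of the words and all copies of positions in that hitting set. An occurrence of an element of $F$ either contains a last letter or lies inside some $\underline w_i$. In both cases it contains a mark.

(ii) An unavailable string stays unavailable. So, when the parsing ends, every occurrence in $x_1^N$ of an element of $F$ contains a spent position. Choose $\nu_F(x_1^N)$ disjoint occurrences. Each meets at least $K$ of the $J_i$. Conversely, $J_i$ contains at most $\nu_F(\underline w_i)$ of them and meets at most two others. Sum over $i$ and use $\sum_i\nu_F(\underline w_i)\le V$.

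(iii) There are at most $N/K$ spent positions, and each lies in at most $L^2$ intervals of length at most $L$. ∎

Parts (ii) and (iii) rely on the modification introduced in [3, 4]: the words of the parsing are strings that could *not* be copied.

*Proof of Theorem 5.* Put $c=c_{N,K}$, $\theta=K'/K$ and $F=\{\overline w_1,\dots,\overline w_{c-1}\}$. Lemma 8(i) for $K'$ and Lemma 8(ii) for $K$ give
$$V\le\theta(V+2c)+c^*_{N,K'}-1.$$
Since $V\ge c-1$, it follows that $(1-3\theta)c\le c^*_{N,K'}$. ∎

## 3. Proofs

From now on, $L=\lceil\ln^2K\rceil$ unless stated otherwise, and $F_\lambda$ is the set of greedy words $\overline w_i$, $i<c_{N,K}$, of length at most $\lambda$. We use two elementary observations.

First, cutting a word of a $K$-parsing in two gives another $K$-parsing. So there is a $K$-parsing with at most $c^*_{N,K}+N/L$ words, all of length at most $L$. We call it the *refined optimal parsing*.

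Second, with $\gamma=c_{N,K}/N$, we have $D_{N,K}=\gamma\ln K+\gamma\ln(1/\gamma)$. The last term is nonnegative and tends to $0$ with $\gamma$. It therefore suffices to prove Theorems 2 and 4(i) with $\gamma\ln K$ in place of $D_{N,K}$.

### 3.1 The transition

We work under the hypotheses of Theorem 2 and begin with the lower bounds.

Call a rational-valued function $\phi$ on some $\mathcal A^m$ *admissible* if $\sum_a\mathbb P_X[a]e^{\phi(a)}\le e^{-k}$. For a string $z$ and a stationary law $\mu$, set
$$S(z)=\frac1m\sum_{j=1}^{|z|-m+1}\phi(z_j^{j+m-1}),\qquad S(\mu)=\frac1m\sum_{a\in\mathcal A^m}\mu[a]\phi(a).$$
By the Gibbs variational principle on $\mathcal A^m$, the supremum of $mS(\mu)$ over admissible $\phi$ is the KL divergence of the $m$-th marginals, minus $k$. Hence
$$\sup_{m,\phi}S(\mu)\ge d(\mu|\mathbb P_X).\tag{5}$$

**Lemma 9.** *Let $\mathbb P_X$ satisfy (1), and let $\phi$ be admissible. For $\mathbb P_X$-almost every $\mathbf x$, all large $K$, all $N$ and all $\mathbf y$,*
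$$S(y_1^N)\le\Big(c^*_{N,K}+\frac NL\Big)\big(\ln(KL^4)+\|\phi\|_\infty\big)+\frac NL.\tag{6}$$
*If $\mathbf x$ is generic for $\mathbb P_X$ and $K\ge3$ is fixed, then (6) holds for all large $N$ and all $\mathbf y$.*

*Proof.* Split the sum defining $S$ according to the residue of $j$ modulo $m$. Within one class the windows are adjacent, so (1) and admissibility bound the expectation of $\exp\sum_j\phi(X_j^{j+m-1})$ by $1$. Hölder's inequality then gives $\mathbb E\,e^{S(X_1^n)}\le1$ for all $n$. Consider the bound
$$\sum_{J\subseteq\{1,\dots,N\},\ 1\le|J|\le L}e^{S(x_J)}\le NL^3,\tag{7}$$
where $J$ ranges over intervals. Apply the maximal ergodic inequality to $\sum_{n=1}^Le^{S(X_1^n)}$, whose mean is at most $L$. It shows that (7) fails for some $N$ with probability at most $L^{-2}$. Thus, almost surely, (7) holds for all large $L$ and all $N$. For generic $\mathbf x$ and fixed $L\ge2$, it holds for large $N$.

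Let $c'$ be the number of words in the refined optimal parsing. At most $mc'$ windows of length $m$ contain the last letter of a word, so
$$S(y_1^N)\le c'\|\phi\|_\infty+\sum_iS(\underline w_i).$$
For nonempty $\underline w_i$, use $S(\underline w_i)\le t+e^{S(\underline w_i)-t}$ with $t=\ln(KL^4)$. Each nonempty interval is copied at most $K$ times, so by (7) the exponentials sum to at most $N/L$. ∎

The next lemma is the only place where independence is used.

**Lemma 10.** *Almost surely, $\liminf_N\min_Kc^*_{N,K}\ln N/N\ge h^{\mathrm c}$.*

*Proof.* We may assume that $h^{\mathrm c}>0$. Take $0<\beta<h^{\mathrm c}$ and $\epsilon>0$, and define regular indices using $\mathbb P_X$. For $M$ a large power of $2$, let $\ell=\lceil(1+\epsilon)\ln M/\beta\rceil$. Given $\mathbf Y$, a window $Y_j^{j+\ell-1}$ with $j$ regular appears in $X_1^M$ with probability at most $M^{-\epsilon}$. By Markov's inequality, this happens for more than $\epsilon M$ regular indices $j\le M$ with probability at most $M^{-\epsilon}/\epsilon$. This is summable over powers of $2$.

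Together with (4), this shows that, almost surely for large $M$ and $M/2<N\le M$, at least $(1-3\epsilon)N-\ell$ windows of length $\ell$ in $Y_1^N$ are absent from $X_1^N$. In any $K$-parsing, each of them contains the last letter of a word. Hence $\ell\,c^*_{N,K}\ge(1-3\epsilon)N-\ell$. Let $N\to\infty$, and then $\epsilon\to0$ and $\beta\to h^{\mathrm c}$. ∎

For the upper bound, we show that a set of strings with small total $\mathbb P_X$-probability cannot supply many words, since it would otherwise allow $\mathbf Y$ to be compressed below its entropy. The proof uses the argument behind Barron's code-length bound; see [18].

**Lemma 11.** *Suppose that $h^{\mathrm c}<\infty$. Almost surely, the following holds for all sequences of factorizations $Y_1^N=w_1\cdots w_c$ into $c=o(N)$ nonempty words, and all sequences of nonempty sets $F\subseteq\mathcal F_N$. If $c_1$ of the words belong to $F$, their total length is $N_1$, and $p_F=\sum_{a\in F}\mathbb P_X[a]$, then*
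$$c_1\ln(1/p_F)\le dN_1+o(N).$$

*Proof.* Fix $\delta>0$. Let $\mathbb Q$ be the Markov approximation of $\mathbb P_Y$ of an order so large that $h^{\mathrm c}(\mathbb P_Y|\mathbb Q)\le h+\delta$. It is the law of an HMP, so it satisfies (1). Define
$$g_F(a)=\mathbb Q[a]+\mathbf 1_F(a)\frac{\mathbb P_X[a]}{p_F},\qquad\Phi(y)=\sum_F\ \sum_{y=a_1\cdots a_r}\delta^r\prod_{i=1}^rg_F(a_i).$$
The sums run over all nonempty $F\subseteq\mathcal F_N$ and all factorizations of $y\in\mathcal A^N$ into nonempty words. Since $g_F$ has mass at most $2$ on each $\mathcal A^n$,
$$\mathbb E\,\frac{\Phi(Y_1^N)}{\mathbb P_Y[Y_1^N]}\le\sum_y\Phi(y)\le2^{\#\mathcal F_N}(1+2\delta)^N.$$
Now $\#\mathcal F_N=o(N)$. Markov's inequality, the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem give, almost surely for large $N$,
$$\ln\Phi(Y_1^N)\le-hN+4\delta N.$$
On the other hand, keep a single term of $\Phi$ and apply Lemma 6 to $\mathbb P_X$ and to $\mathbb Q$. This gives
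$$\ln\Phi(Y_1^N)\ge c_1\ln(1/p_F)-h^{\mathrm c}N_1-(h+\delta)(N-N_1)-o(N).$$
So $c_1\ln(1/p_F)\le dN_1+5\delta N+o(N)$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 2.* Write $K=K_N$. By Birkhoff's theorem, $S(Y_1^N)/N\to S(\mathbb P_Y)$ for every admissible $\phi$. Thus (5) and Lemmas 9 and 10 give
$$\liminf_{N\to\infty}\frac{c^*_{N,K}\ln K}N\ge\max\{d,\alpha h^{\mathrm c}\}.$$
Lemma 10 is not needed if $\alpha h^{\mathrm c}\le d$. Since $c^*_{N,K}\le c_{N,K}$, it remains to bound $c_{N,K}$ from above when $h^{\mathrm c}<\infty$.

In that case, almost surely, every string occurring in $\mathbf Y$ has positive $\mathbb P_X$-probability. Fix $\lambda$. By Lemma 7, each such string of length at most $\lambda$ eventually has more than $\lambda^2N/K$ occurrences in $X_1^N$. By Lemma 8(iii), $F_\lambda$ is then empty. Hence $c_{N,K}=o(N)$.

Let $F=F_L\cap\mathcal F_N$. Lemmas 7 and 8(iii) give
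$$p_F\le4e^k(L+\tau)L^2/K=K^{-1+o(1)}.$$
The greedy words other than the last fall into three classes.

- The words in $F$, of number $c_1$ and total length $N_1$, satisfy $c_1\ln K\le dN_1+o(N)$ by Lemma 11.
- The words in $F_L\setminus F$, of number $c_2$ and total length $N_2$, each have $\mathbb P_X$-probability below $N^{-1+\epsilon}$. By Lemma 6, $(1-\epsilon)c_2\ln N\le h^{\mathrm c}N_2+o(N)$.
- There are at most $N/L=o(N/\ln K)$ words longer than $L$.

Since $N_1+N_2\le N$, we conclude that
$$\limsup_{N\to\infty}\frac{c_{N,K}\ln K}N\le\max\Big\{d,\frac{\alpha h^{\mathrm c}}{1-\epsilon}\Big\}.$$
Let $\epsilon\to0$. ∎

### 3.2 Individual sequences

**Lemma 12.** *If $\mathbb P_X$ satisfies (1), then for every finite $F$, every stationary $\mu$ and every $t>1$,*
$$\nu_F(\mu)\ln t\le d(\mu|\mathbb P_X)+e^ktp_F.$$

*Proof.* A union bound over starting positions, together with (1), gives
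$$\operatorname{Prob}\{\nu_F(X_1^n)\ge r\}\le\binom nr(e^kp_F)^r.$$
Hence $\mathbb E\,t^{\nu_F(X_1^n)}\le(1+e^ktp_F)^n$. Apply the Gibbs variational inequality to the function $\nu_F\ln t$ on $\mathcal A^n$, divide by $n$, and let $n\to\infty$. ∎

*Proof of Theorem 4.* Fix $K$ and an arbitrary integer $L$, and let $\gamma_K=\limsup_Nc_{N,K}/N$. Choose a subsequence along which $c_{N,K}/N\to\gamma_K$, the set $F_L$ equals a fixed $F$, and the frequencies of $\mathbf y$ converge to some $\mu\in\mathcal M(\mathbf y)$. At most $N/L$ words are longer than $L$. This fact and Lemma 8(ii)–(iii) give
$$\gamma_K\le\nu_F(\mu)+\frac1L,\qquad K\nu_F(\mathbb P_X)\le\nu_F(\mu)+2\gamma_K,\qquad p_F\le\frac{L^2}K.\tag{8}$$

(i) Take $L=\lceil\ln^2K\rceil$ and $t=K/L^3$. For large $K$, Lemma 12 and (8) yield
$$\Big(\gamma_K-\frac1L\Big)\ln\frac K{L^3}\le\sup_{\mu\in\mathcal M(\mathbf y)}d(\mu|\mathbb P_X)+\frac{e^k}L.$$
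This proves the upper bound. Conversely, (6) gives $\liminf_K\gamma_K\ln K\ge S(\mu)$ for every admissible $\phi$ and every $\mu\in\mathcal M(\mathbf y)$. Now use (5).

(ii) If $\mathbf y$ is generic for $\mathbb P_X$, then $\mu=\mathbb P_X$, and (8) gives $(K-3)\gamma_K\le(K-1)/L$. As $L$ is arbitrary, $\gamma_K=0$.

Conversely, an occurrence of $a$ in $y_1^N$ either is copied from $x_1^N$ or contains the last letter of a word. So $n_y(a)\le Kn_x(a)+|a|\,c_{N,K}$. If $\gamma_K=0$, every $\mu\in\mathcal M(\mathbf y)$ therefore satisfies $\mu\le K\mathbb P_X$. A stationary law that is absolutely continuous with respect to an ergodic law equals it. ∎

### 3.3 The second-order term

We now assume the hypotheses of Theorem 3, and $K_0\le K\le N^\alpha$ for a large constant $K_0$. The constant $C$ may change from line to line, but does not depend on $N$ or $K$.

By positivity, both laws satisfy
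$$e^{-k}\,\mathbb P[a]\,\mathbb P[b]\le\mathbb P[ab]\le e^k\,\mathbb P[a]\,\mathbb P[b].\tag{9}$$
Let $\rho(a)=\mathbb P_Y[a]/\mathbb P_X[a]$, with the value $1$ on the empty string. Then $\ln\rho$ is additive under concatenation up to an error $2k$, and $|\ln\rho(a)|\le C|a|$. We record three standard facts.

**(a)** The numbers $H_n=\sum_{a\in\mathcal A^n}\sqrt{\mathbb P_X[a]\mathbb P_Y[a]}$ tend to $0$, because distinct ergodic laws are mutually singular. Since $H_{n+m}\le e^kH_nH_m$, they decay exponentially. Thus $H:=\sum_{n\ge0}H_n$ is finite, and $d>0$ by Jensen's inequality.

**(b)** If $f(a)$ is either $\ln\rho(a)-d|a|$ or $-\ln\mathbb P_X[a]-h^{\mathrm c}|a|$, then
$$\mathbb E\,e^{\theta f(Y_1^n)}\le e^{C|\theta|+C\theta^2n}\qquad(\theta\in\mathbb R).$$
Indeed, by (9), $\mathbb Ef(Y_1^n)$ is bounded, and changing one letter changes $f$ by a bounded amount. Two copies of the hidden chain can be coupled in a geometric time. So the Doob martingale obtained by revealing states and letters one at a time has bounded increments, and the Azuma–Hoeffding inequality applies. In particular, $|\ln\rho(Y_1^N)-dN|\le N^{2/3}$ with high probability.

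**(c)** Let $f:\mathcal A^n\to[0,1]$ with $n\le N/4$, and let $\Sigma=\sum_{j=1}^{N-n+1}f(X_j^{j+n-1})$. If $\mathbb Ef(X_1^n)\ge p$, then $\Sigma\ge Np/C$ except with probability $ne^{-Np/(Cn)}$. If $\mathbb Ef(X_1^n)\le p$, then $\Sigma\le CNp$ with the same exceptional probability. To see this, split the sum by residues modulo $n$. Within a class, (9) keeps the conditional mean of each term within a factor $e^{\pm k}$ of its mean, and Chernoff's bound applies.

**Lemma 13.** *With high probability, $dN/c^*_{N,K}\le\ln K+\ln\ln K+C$ for all $K$ in the above range.*

*Proof.* Put $t=\ln(K\ln K)$ and
$$\psi_j=\max_{n\le L}\big(\ln\rho(X_j^{j+n-1})-t\big)_+\in[0,CL].$$
Since $\rho(X_1^n)$ is a nonnegative martingale of mean $1$, Doob's inequality gives $\mathbb E\psi_j\le\int_t^\infty e^{-s}\,ds=e^{-t}$. Apply (c) to $\psi_j/(CL)$, with $2N$ in place of $N$. As $\alpha<1$, we get $\sum_{j\le N}\psi_j\le CNe^{-t}$ for all $K$, with high probability.

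In the refined optimal parsing, $\ln\rho(\underline w_i)\le t+\psi_j$ if $J_i$ starts at $j$, and at most $K$ intervals start at any given $j$. By (9) and (b),
$$dN-N^{2/3}\le\Big(c^*_{N,K}+\frac NL\Big)(t+C)+\frac{CN}{\ln K}.$$
Thus $c^*_{N,K}(t+C)\ge dN(1-C/\ln K)$, which is the claim. ∎

The converse is inspired by Lorden's bound in change-point detection [19]. Think of an occurrence of an element of $F$ as an alarm. If alarms are rare along $\mathbf X$, then the likelihood ratio along $\mathbf Y$ must usually be large by the time of the first alarm.

Fix $\eta,\epsilon>0$ with $\alpha(1+\eta)^2h^{\mathrm c}/d<1-\epsilon$, and use this $\epsilon$ in $\mathcal F_N$.

**Lemma 14.** *With high probability, the following holds for every $\ell\le\ln^2N$ and every $F$. If $G\subseteq\mathcal F_N$ is prefix-free, and its elements have length at most $\ell$ and each contain an element of $F$, then*
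$$\sum_{g\in G}\mathbb P_Y[g]\,\rho(g)^{-1/3}\le C\Big(\frac{\nu_F(X_1^N)}N\Big)^{1/3}.$$

*Proof.* For $i>\ell$ and for a nonempty string $g$, set
$$A_i=\sum_{m=i-\ell}^{i}\rho(X_m^{i-1}),\qquad B(g)=\sum_{n=0}^{|g|-1}\frac1{\rho(g_1^n)}\ge1.$$
The first quantity is a windowed Shiryaev–Roberts statistic. By (a), $\mathbb E\sqrt{A_i}\le H$, so $A_i\le4H^2$ with probability at least $1/2$. Call an occurrence starting at $i>\ell$ *isolated* if $A_i\le4H^2$. By (9), (c) and a union bound, the following holds with high probability: for every $\ell\le\ln^2N$, every $g\in\mathcal F_N$ with $|g|\le\ell$ has at least $N\mathbb P_X[g]/C$ isolated occurrences in $X_1^N$. We work on this event.

Give position $m$ the weight $\omega_m=1/\rho(X_1^{m-1})$, and let $W_s=\sum_{s-\ell<m\le s}\omega_m$ for $s>\ell$. By (9),
$$\frac{\omega_m}{\omega_i}\le e^{2k}\rho(X_m^{i-1})\quad(m\le i),\qquad\frac{\omega_m}{\omega_i}\le\frac{e^{2k}}{\rho(X_i^{m-1})}\quad(m\ge i).$$
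If an isolated occurrence of $g$ starts at $i$ and covers $s$, it follows that $W_s\le e^{2k}\omega_i(4H^2+B(g))$. Hence
$$\frac1{B(g)}\le C\,\frac{\omega_i}{W_s}.\tag{10}$$

Take a hitting set for $F$ in $X_1^N$ of size $\nu_F(X_1^N)$. Assign each isolated occurrence of an element of $G$ to a point $s$ of this set that it covers. Since $G$ is prefix-free, the occurrences assigned to $s$ have distinct starting points in $(s-\ell,s]$. Their ratios $\omega_i/W_s$ therefore sum to at most $1$. Summing (10) gives
$$N\sum_{g\in G}\frac{\mathbb P_X[g]}{B(g)}\le C\,\nu_F(X_1^N).$$
Again because $G$ is prefix-free,
$$\sum_{g\in G}\mathbb P_Y[g]\sqrt{B(g)}\le\mathbb E\sum_{n\ge0}\rho(Y_1^n)^{-1/2}=H.$$
Finally, $\mathbb P_Y[g]\rho(g)^{-1/3}=(\mathbb P_X[g]/B(g))^{1/3}(\mathbb P_Y[g]\sqrt{B(g)})^{2/3}$, so Hölder's inequality concludes. ∎

**Lemma 15.** *With high probability, $dN/c_{N,K}\ge\ln K+\ln\ln K-C$ for all $K$ in the above range.*

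*Proof.* Let $F$ be the set of all greedy words but the last, and let $\ell=\lfloor(1+\eta)\ln K/d\rfloor$. Read $Y_1^N$ again, cutting as soon as the current word contains an element of $F$ or has length $\ell$. This gives
$$Y_1^N=g_1\cdots g_r\,g',\qquad|g'|<\ell,\qquad\frac N{2\ell}\le r\le N.$$
The last letters of the $g_i$ form a hitting set for $F$, so $c_{N,K}-1\le\nu_F(Y_1^{N-1})\le r$. Put $T=KN/r\le2K\ell$. Lemma 8(ii) gives
$$\nu_F(X_1^N)\le5r/K=5N/T.\tag{11}$$

Let $G$ be the set of those $g_i$ that are frequent and shorter than $\ell$. Each contains an element of $F$, while none of its proper prefixes does, so $G$ is prefix-free. The other $g_i$ belong to the deterministic set
$$G'=\mathcal A^\ell\cup\{a:\ |a|<\ell,\ \mathbb P_X[a]<N^{-1+\epsilon}\}.$$
We claim that there are constants $\theta\in(0,1/3]$ and $C_0$ such that, on the event of Lemma 14,
$$\sum_{g\in G\cup G'}\mathbb P_Y[g]\Big(\frac T{\rho(g)}\Big)^\theta\le C_0.\tag{12}$$
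There are three contributions.

- That of $G$ is bounded, by Lemma 14, (11) and the inequality $u^\theta\le1+u^{1/3}$.
- By (b), that of $\mathcal A^\ell$ is at most $\exp(\theta(\ln T-d\ell+C)+C\theta^2\ell)$. Since $d\ell-\ln T\ge\frac\eta2\ln K$ for large $K$, this is bounded if $\theta$ is small.
- For each $n<\ell$, the strings of length $n$ in $G'$ have total $\mathbb P_Y$-probability at most $\operatorname{Prob}\{-\ln\mathbb P_X[Y_1^\ell]>(1+\eta)h^{\mathrm c}\ell\}$, by the choice of $\eta$ and $\epsilon$. By (b), this is at most $Ce^{-\ell/C}$. As $T/\rho(g)\le e^{C\ell}$, their contribution is also bounded if $\theta$ is small.

Now fix any deterministic triple $(K,r,G)$ with $N/(2\ell)\le r\le N$ and $G\subseteq\mathcal F_N$ for which (12) holds. Consider the event that $\mathbf Y$ begins with some concatenation $a_1\cdots a_r$ of elements of $G\cup G'$ such that
$$\prod_{i=1}^r\Big(\frac T{\rho(a_i)}\Big)^\theta\ge(e^{k+1}C_0)^r.$$
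By (1) for $\mathbb P_Y$, (12) and Markov's inequality, its probability is at most $e^{-r}$. There are at most $N^22^{\#\mathcal F_N}$ triples, and $r\ge N/(C\ln N)$. So, with high probability, none of these events occurs.

Applying this to the actual triple, and then using (9) and (b), we find
$$r(\ln T-C)\le\sum_{i=1}^r\ln\rho(g_i)\le\ln\rho(Y_1^N)+2kr+C\ell\le dN+Cr.$$
In other words,
$$\frac{dN}r\ge\ln K+\ln\frac Nr-C.$$
Since $N/r\ge1$, this first gives $N/r\ge\ln K/(2d)$. Substituting that back gives $dN/r\ge\ln K+\ln\ln K-C$. Finally, $c_{N,K}\le r+1$ implies $N/c_{N,K}\ge N/r-1$ for large $N$. ∎

*Proof of Theorem 3.* Since $c^*_{N,K}\le c_{N,K}$, Lemmas 13 and 15 give the first estimate for both parsing lengths. Writing $c$ for either of them, that estimate implies $\ln(N/c)=\ln\ln K+O(1)$. Hence $\ln(KN/c)=dN/c+O(1)$. Multiplying by $c/N=O(1/\ln K)$ gives the second estimate. ∎

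## 4. An example

Let $\mathbf X$ be a sequence of fair bits and let $\mathbf y=000\cdots$, so that $d=\ln2$. This pair falls outside the hypotheses of Theorem 3, but it can be solved exactly and shows the same second-order term. The greedy parsing takes the maximal runs of zeros in $X_1^N$ in decreasing order of length and copies each one $K$ times. A run of length $n$ yields words of length $n+1$.

Let $\ell\ge4$ be a power of $2$, and take $K=2^{\ell-1}/\ell$. There are asymptotically $2^{1-\ell}N$ runs of length at least $\ell-2$, and their mean length is $\ell-1$. They therefore supply $K2^{1-\ell}\ell N=N$ letters, up to $o(N)$. Hence, almost surely,
$$\frac{dN}{c_{N,K}}\to\ell\ln2=\ln K+\ln(2\ell),\qquad D_{N,K}\to\Big(1-\frac1\ell\Big)\ln2.$$
The error of $D_{N,K}$ is thus of exact order $1/\ln K$. For $K=2048$, the limit of $D_{N,K}$ is $\frac{15}{16}d$, whereas that of $c_{N,K}\ln K/N$ is only $\frac{11}{16}d$. This illustrates the choice of normalization in Definition 1.

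## 5. Conclusion

The KL divergence rate and the cross entropy rate govern two regimes of one parsing problem, separated by $K=N^{d/h^{\mathrm c}}$. Above this threshold, word lengths are limited by which strings occur in the reference. Below it, they are limited by how often those strings occur. The greedy parsing is optimal to leading order on both sides when $0<d<\infty$. We have not determined the second-order term for HMPs that are not positive, nor at the threshold.
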